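# Vertex-transitive worst case instances for the MAX CUT problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard examples showing that the analysis of the Goemans–Williamson algorithm is tight are highly symmetric, and their maximum cuts are easy to find. Can symmetric graphs be hard for all efficient algorithms? We show that they can. Unless NP has quasi-polynomial time algorithms, no quasi-polynomial time algorithm approximates MAX CUT on simple vertex-transitive graphs within a constant ratio larger than $\alpha=0.87856\ldots$. The main ingredient is a PCP theorem of quasi-polynomial size in which all the tests are equivalent under a group of symmetries. Under the same assumption, it shows that $1/2$ is the optimal ratio for MAX 3-XOR on equation-transitive systems. The groups involved must be large: again under this assumption, no reduction of our type that outputs Cayley graphs together with their groups can establish any constant gap.

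## 1 Introduction

In the MAX CUT problem we split the vertices of a graph $G$ in two so as to separate as many edges as possible. Write $\mathrm{mc}(G)$ for the largest fraction of edges that can be separated. Goemans and Williamson [GW95] approximate it within the ratio $\alpha=\min_{0<t\le1}h(t)/t=0.87856\ldots$, where $h(t)=\arccos(1-2t)/\pi$. The minimum is attained at $t_0\simeq0.84458$.

The first worst case instances for this algorithm were vertex-transitive. Karloff [Kar99] used graphs from the Johnson scheme. Alon and Sudakov [AS00] used Hamming graphs, which are Cayley graphs, and Alon, Sudakov and Zwick [ASZ01] built on these to cover every value of $\mathrm{mc}(G)$. The integrality gap of Feige and Schechtman [FS02] comes from another homogeneous space, the sphere.

These instances defeat particular algorithms. Instances that defeat all efficient algorithms come from the reduction of Khot, Kindler, Mossel and O'Donnell [KKMO07, MOO10]. The Unique Games Conjecture, on which it rests, was recently proved, so beating $\alpha$ is NP-hard [OAI26a, OAI26b]. The resulting graphs, however, inherit the irregular structure of an arbitrary input.

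Can a worst case instance for all algorithms be vertex-transitive? The clique and chromatic numbers are hard to compute on circulant graphs [CGV98], but these parameters are sensitive to a small fraction of the edges, whereas $\mathrm{mc}(G)$ is not. In fact, the maximum cut of an $n$-vertex Cayley graph is determined, up to a small constant error, by $O(\log^3n)$ bits. This leaves no room for encoding a long input. We know of no earlier hardness of approximation result, with any constant ratio, for MAX CUT on vertex-transitive graphs.

We show that the answer is nevertheless positive, with the optimal constant. Let QP be the class of problems solvable in time $2^{(\log n)^{O(1)}}$, and assume that $\mathrm{NP}\not\subseteq\mathrm{QP}$. We prove the following.

* No quasi-polynomial algorithm beats the ratio $\alpha$ by a constant on simple vertex-transitive graphs, even when given generators of a transitive group of automorphisms (Theorem 5.1).
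* Håstad's bound of $1/2$ for MAX 3-XOR [Hås01] holds for systems whose automorphism group is transitive on the equations (Theorem 3.1).
* No reduction of our type can supply its graphs with transitive groups of quasi-polynomial order. In particular, it cannot output Cayley graphs with their groups (Theorem 6.1).

The main difficulty is to store the input in a structure that looks the same everywhere. We encode the input as a homogeneous polynomial $\varphi$. A translation changes $\varphi$ only by terms of lower degree, and these are absorbed by relabeling auxiliary unknowns, somewhat as in the graphs of Cai, Fürer and Immerman [CFI92]. The instance therefore has no distinguished origin. A proof must choose one, and every choice recovers the same $\varphi$. We then show how to reduce the alphabet, and how to merge several orbits into one, without giving up the symmetry or the gap.

Section 2 collects the known results that we use. Section 3 treats MAX 3-XOR, Section 4 unique games, Section 5 MAX CUT and Section 6 Cayley graphs. Section 7 lists open problems.

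Our reductions take quasi-polynomial time, so we do not prove NP-hardness. The reduction in Section 4, including its gadget, is due to [OAI26a]. We need a bound on its number of orbits, which does not follow from the statement of the Unique Games Theorem. We therefore give a full proof, whose details may differ from the original.

## 2 Definitions and known results

All algorithms are deterministic, and the exponents in their running times may depend on fixed parameters such as $\epsilon$. Groups are given by generators. A *weighted graph* is a symmetric probability distribution on ordered pairs of vertices.

A *unique game* $\mathcal U$ has label sets $\Sigma_w$ of a common size and a distribution on constraints $(w,w',\pi)$. Here $w\ne w'$ are vertices and $\pi:\Sigma_w\to\Sigma_{w'}$ is a bijection. The distribution is invariant under reversing constraints. Let $\mathrm{val}(\mathcal U)$ be the maximum of $\Pr[\pi(L(w))=L(w')]$ over all labelings $L$. Define $\mathrm{val}_2(\mathcal U)$ likewise, allowing different labelings at the first and second endpoints. An automorphism permutes the vertices, maps their label sets bijectively, and preserves the distribution.

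For $-1<\rho<0$, the weighted graph $X_\rho(\mathcal U)$ has vertices $(w,x)$ with $x\in\{\pm1\}^{\Sigma_w}$. To sample an edge, choose $w$ as the first endpoint of a random constraint, and then two independent constraints $(w,w',\pi')$ and $(w,w'',\pi'')$. Choose $\rho$-correlated uniform strings $x,y\in\{\pm1\}^{\Sigma_w}$, and join $(w',x\circ\pi'^{-1})$ to $(w'',y\circ\pi''^{-1})$. The cut defined by a labeling has weight at least $\frac{1-\rho}2-2\epsilon$ if the labeling has value $1-\epsilon$.

**Theorem 2.1** ([KKMO07, MOO10]) *For all $-1<\rho<0$ and $\gamma>0$ there is $\tau>0$, independent of the size of the label sets, such that $\mathrm{val}_2(\mathcal U)\le\tau$ implies $\mathrm{mc}(X_\rho(\mathcal U))\le\arccos(\rho)/\pi+\gamma$.*

**Theorem 2.2** ([Raz98, Hol09, Rao11]) *If a two-prover game with answers of at most $a$ bits has value at most $1-\gamma$, then its $R$-fold repetition has value at most $\exp(-\Omega(\gamma^3R/a))$. For projection games, the value is at most $\exp(-\Omega(\gamma^2R))$.*

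**Theorem 2.3** ([BKSSZ10]) *There is an absolute constant $\epsilon_0>0$ with the following property. If $b:\mathbb F_2^\ell\to\mathbb F_2$ has relative distance $\delta$ from the polynomials of degree at most $d<\ell$, then its sum over a random affine subspace of dimension $d+1$ is nonzero with probability at least $\epsilon_0\min(2^d\delta,1)$.*

A *$t$-slice* is a nonempty set of matrices $M$ defined by at most $t$ conditions $Mz=u$ and at most $t$ conditions $y^TM=w^T$.

**Theorem 2.4** ([KMS23], in the matrix form of [BKS19]) *For every $\kappa>0$ there are $\sigma>0$ and $t$ such that the following holds for all large $\ell$ and all $m$ large in terms of $\ell$. Let $\emptyset\ne Y\subseteq\mathbb F_2^{\ell\times m}$ satisfy $\Pr[M+ab^T\in Y]\ge\kappa$, for uniform $M\in Y$ and uniform vectors $a,b$. Then $Y$ has density at least $\sigma$ in some $t$-slice.*

Further notation is local to each section.

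## 3 Worst case instances for the MAX 3-XOR problem

We regard a variable as a pair of complementary literals. An equation asserts that three literals, of three different variables, sum to zero in $\mathbb F_2$. An automorphism is a permutation of the literals that respects complementation and preserves the set of equations.

**Theorem 3.1** *For every $\epsilon>0$ there is a quasi-polynomial algorithm that maps a graph $H$ to a system of such equations and a group of automorphisms that is transitive on the equations. If $H$ is 3-colorable, a fraction at least $1-\epsilon$ of the equations can be satisfied. Otherwise at most a fraction $\frac12+\epsilon$ can be satisfied.*

We first need a form of the axis-parallel low degree test of [BFL91]. Let $\mathbb F$ be a field of order $q\ge24M$, and fix $d_1,\dots,d_M\le3$. For $f:\mathbb F^M\to\mathbb F$, let $h_j$ be a closest function that has degree at most $d_j$ on every line in direction $j$. Put $\Delta(f)=\sum_j\mathrm{dist}(f,h_j)$, where distances are relative Hamming distances.

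**Lemma 3.2** *If $\Delta(f)\le1/40$, then $f$ is within $3\Delta(f)$ of a polynomial with individual degrees at most $d_1,\dots,d_M$.*

**Proof.** Suppose first that $\beta=\mathrm{dist}(f,P)\le1/2$ for such a polynomial $P$. On a line in direction $j$, let $\beta'$ and $\delta'$ be the distances of $f$ from $P$ and from $h_j$. If $P=h_j$ on the line then $\beta'=\delta'$, and otherwise $1-\beta'\le\delta'+3/q$. In both cases $\beta'(1-\beta')\le\delta'+3\beta'/q$. The Efron–Stein inequality, applied to the indicator of $f\ne P$, gives $\beta(1-\beta)\le\Delta(f)+\beta/8$. Hence $\beta\le3\Delta(f)$.

We now prove the conclusion for $k\le M$ variables by induction, under the hypothesis $\Delta(f)\le\Delta_k:=(1-3/q)^k/30$. This suffices, as $\Delta_M>1/40$. The case $k=0$ is trivial.

For $c\in\mathbb F$, let $f_c$ be the restriction of $f$ to $x_k=c$, and let $e(c)$ be $\Delta(f_c)$ plus the distance between $f$ and $h_k$ on this hyperplane. The average of $e(c)$ is $\Delta(f)$, so its $d_k+1$ smallest values are at most $\Delta_kq/(q-3)=\Delta_{k-1}$. On each of the corresponding hyperplanes, $h_k$ is within $3\Delta_{k-1}$ of a polynomial. Interpolating these gives $P$ with $\mathrm{dist}(P,h_k)\le12\Delta_{k-1}$. Thus $\mathrm{dist}(f,P)\le13/30$, and the first paragraph applies. $\square$

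Adding isolated vertices, assume that $H$ has vertex set $\{0,1\}^s$, with $s$ large. Put $m=2s$ and $M=2m$, and let $E:\{0,1\}^m\to\{0,1\}$ be the adjacency function. Let $q$ be the least power of $4$ with $q\ge24M$. In the variables $z=(x_1,y_1,\dots,x_m,y_m)$ define
$$\varphi(z)=\sum_{c\in\{0,1\}^m}E(c)\prod_{i:c_i=1}x_i\prod_{i:c_i=0}y_i .$$
Consider the following identities in $N=O(m)$ unknown polynomials, where $1\le i\le m$:
$$\xi_i+a_i=x_i,\qquad \eta_i+b_i=y_i,\qquad \Phi+\sum_it_i=\varphi,\tag{1}$$
$$\Phi=\xi_iP_i+\eta_iQ_i,\qquad A+B=\sum_{i\le s}(\xi_i+\xi_{s+i})D_i,\tag{2}$$
$$\zeta_i=\xi_i^2+\xi_i,\qquad S=A^2,\qquad T=A^2+AB+B^2,\tag{3}$$
$$AS+1=\sum_i\zeta_iU_i,\qquad \Phi T=\sum_i\big(\zeta_iV_i+(\xi_i+\eta_i+1)W_i\big).\tag{4}$$
All unknowns have individual degrees at most $3$, and some of these degrees are required to be $0$:

* $a_i$ and $b_i$ are constants.
* $t_i,P_i,Q_i$ do not involve $x_i,y_i$.
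* $A$ involves only $x_1,\dots,x_s$, and $B$ only $x_{s+1},\dots,x_m$.

**Lemma 3.3** *The system (1)–(4) is solvable if and only if $H$ is 3-colorable.*

**Proof.** Use the cube roots of unity in $\mathbb F$ as colors. Two colors $A,B$ differ exactly when $A^2+AB+B^2=0$.

Given a proper coloring, take $a_i=b_i=t_i=0$, and let $A$ and $B$ be its multilinear extensions. Then (1)–(3) can be satisfied, the $D_i$ coming from a telescoping sum. The left-hand sides of (4) vanish whenever $x\in\{0,1\}^m$ and $y_i=1+x_i$ for all $i$. Divide them by the polynomials $y_i+x_i+1$ and then by $x_i^2+x_i$. The remainders are multilinear in $x$ and vanish on the cube, so they are zero. Division does not raise the degree in any pair $(x_i,y_i)$, which is at most $3$. This gives (4).

Conversely, take a solution. By (1) we may use $(\xi,\eta)$ as coordinates. By (2), every monomial of $\Phi$ has degree exactly one in each pair $(\xi_i,\eta_i)$. On the other hand, every monomial of $\sum t_i$, and every monomial of $\varphi(\xi+a,\eta+b)-\varphi(\xi,\eta)$, misses some pair. Hence (1) forces $\Phi=\varphi(\xi,\eta)$.

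By (2), $A$ and $B$ are the same polynomial in the two halves of $\xi$. Evaluating (4) at $\xi\in\{0,1\}^m$ and $\eta_i=1+\xi_i$ shows that this polynomial defines a proper coloring. $\square$

**Lemma 3.4** *For every $\delta>0$ one can construct in quasi-polynomial time a two-prover game, whose question pair $(u,v)$ is uniform in a set $\mathcal E$, with these properties.*

*(i) The answers are bit strings of length between $s$ and $s^{O(1)}$. The answers to $u$ form a nonempty set $\Sigma_u$ defined by quadratic equations over $\mathbb F_2$, and $\Sigma_v$ consists of all strings of its length. The answers $a,b$ are accepted if $\pi_{uv}(a)=b$, where $\pi_{uv}$ is affine.*

*(ii) The value is $1$ if $H$ is 3-colorable, and at most $\delta$ otherwise.*

*(iii) A group $\Gamma$ of automorphisms of the game acts on the answer strings by affine maps and is transitive on $\mathcal E$.*

**Proof.** In the basic game we choose a uniform point $z\in\mathbb F^M$ and a uniform direction $j$. The first prover receives the line through $z$ in direction $j$. He returns $N$ polynomials on this line, which must obey the degree bounds for direction $j$ and satisfy (1)–(4) at all its points. The second prover receives $z$ and returns $N$ values. We accept if the answers agree at $z$.

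A valid answer for a line always exists. Take $A=B=S=T=1$, $\xi=x$, $\eta=y$ and $\zeta_i=x_i^2+x_i$. Take $t_i=\varphi$ for one pair $i$ not containing direction $j$, and set everything else to zero.

A solution of the system gives a perfect strategy. Conversely, suppose that the provers win with probability more than $1-\gamma$, where $\gamma=1/(40NM)$. Each of the $N$ functions of the second prover has $\Delta\le M\gamma$, so it is within $3M\gamma$ of a polynomial with the required degrees. These polynomials satisfy all identities on a fraction at least $1-\gamma-3NM\gamma>1/2$ of the points. The identities have total degree at most $6M\le q/4$, so by the Schwartz–Zippel lemma they hold identically. Thus $H$ is 3-colorable.

Now let $g\in\mathbb F^M$. We can write $\varphi(z+g)+\varphi(z)=\sum_i\tau_i(z)$, where $\tau_i$ is multilinear and does not involve $x_i,y_i$. Move each point $z$ to $z+g$, carrying its values along. In doing so, add $\tau_i(z)$ to the value of $t_i$, and add the coordinates of $g$ to the values of $a_i,b_i$. Apply the same rule pointwise on lines.

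This preserves the degree bounds and (1). It also preserves (2)–(4), in which $a_i,b_i,t_i$ do not occur. We have obtained automorphisms, affine on the answers, that are transitive on the question pairs of each direction.

Finally, repeat the game $R$ times, where $M$ divides $R$, and condition on each direction occurring exactly $R/M$ times. This is the most likely vector of counts, so its probability is at least $(R+1)^{-M}$. If $H$ is not 3-colorable, Theorem 2.2 bounds the new value by $(R+1)^M\exp(-R/s^{O(1)})$. This is at most $\delta$ for a suitable $R=s^{O(1)}$. The automorphisms above act in each coordinate separately. Together with the permutations of the $R$ coordinates, they give (iii). $\square$

We next reduce the alphabet, using Håstad's test [Hås01] with the low degree long code [BGH+15, DG15]. Fix $\eta>0$ and a large constant $D$, and put $\kappa=2^{D-2}$. For a question $w$, let $V_w$ be the space of functions $\Sigma_w\to\mathbb F_2$ given by polynomials of degree at most $D$. Its dimension is $s^{O(1)}$. Call $\beta\in V_w^*$ *short* if it is the sum of the evaluations at a set of at most $\kappa$ points of $\Sigma_w$.

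For every nonempty set $Y$ of strings, some polynomial of degree at most $\log_2|Y|$ equals $1$ at exactly one point of $Y$. To see this, repeatedly fix a nonconstant coordinate to its minority value. In particular, a short functional determines its set of points, which we call its *support*.

**Lemma 3.5** *Let $D$ be large in terms of $\eta$. Given $u$, one can find in quasi-polynomial time subspaces $N_1,\dots,N_p$ of $V_u$, with $p=s^{O(1)}$, such that:*

*(a) the evaluation at any point of $\Sigma_u$ vanishes on all but at most $2\eta p$ of them;*

*(b) any functional that is not short vanishes on at most $2\eta p$ of them.*

**Proof.** Let $\ell$ be the answer length. Consider the span of the restrictions to $\Sigma_u$ of $\lfloor\eta2^D\rfloor$ independent indicators of random affine subspaces of codimension $D$ in $\mathbb F_2^\ell$. An evaluation vanishes on this span with probability at least $1-\eta$.

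Regard $\beta\in V_u^*$ as a functional on all polynomials of degree at most $D$, and write it as a sum of evaluations over a smallest set $Y\subseteq\mathbb F_2^\ell$. If $|Y|\le\kappa$, then $Y\subseteq\Sigma_u$. Otherwise some defining quadratic $Q$ equals $1$ on a nonempty subset of $Y$. Isolating one point of this subset by a polynomial $g$ of degree at most $D-2$ gives $\beta(Qg)=1$, although $Qg$ vanishes on $\Sigma_u$.

Thus, if $\beta$ is not short, then $|Y|>\kappa$. By the duality of Reed–Muller codes, $1_Y$ has distance more than $\kappa2^{-\ell}$ from degree $\ell-D-1$. By Theorem 2.3, $\beta$ vanishes on our span with probability at most $(1-\epsilon_0/8)^{\lfloor\eta2^D\rfloor}\le\eta$.

By the Chernoff bound and a union bound over $V_u^*$, some list of $O(\eta^{-2}\dim V_u)$ samples satisfies (a) and (b). Exhaustive search finds one. $\square$

The usual test would now have one orbit for almost every function in $V_u$. We avoid this by replacing functions with generic tuples of functions, all of which are equivalent under a linear group.

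**Proof of Theorem 3.1.** Put $\eta=\epsilon/3$, choose $D$ as above, and take the game of Lemma 3.4 with $\delta<4\eta^2/\kappa$. Fix $(u_0,v_0)\in\mathcal E$ and a list as in Lemma 3.5 for $u_0$. Let $Z=\mathbb F_2^r$, with $r$ chosen below, and fix a nonzero $c\in Z$.

Put $L_w=(Z\otimes V_w)^p$. The complement of an element of $L_w$ is obtained by adding $\mathbf c=(c\otimes1,\dots,c\otimes1)$. The literals are $A_v(f)$ for $f\in L_v$, and $B_u(g)$ and $C_u(g)$ for $g\in L_u$.

To sample an equation, apply a uniform element of $\Gamma$ to $(u_0,v_0)$ and its list. This gives a uniform pair $(u,v)$ and a list $N_1,\dots,N_p$ satisfying (a) and (b). Write $\pi=\pi_{uv}$. Choose uniformly a permutation $\sigma$ of $\{1,\dots,p\}$, and elements $f\in L_v$, $g\in L_u$ and $h\in\prod_i(Z\otimes N_{\sigma(i)})$. The equation is
$$A_v(f)+B_u(g)+C_u(f\circ\pi+g+h)=0.\tag{5}$$

*Symmetry.* Call the choice *generic* if, for every $i$, the linear map
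$$V_v^*\oplus V_u^*\oplus N_{\sigma(i)}^*\oplus\mathbb F_2\longrightarrow Z$$
defined by $(f_i,g_i,h_i,c)$ is injective. For a suitable $r=s^{O(1)}$ this has probability at least $1-\eta$. Our system consists of the generic equations and the variables occurring in them.

Let $\Gamma'$ be generated by the permutations of the $p$ blocks and by the stabilizer of $c$ in $GL(Z)$, acting in each block separately. It acts on the literals, respects complementation and commutes with $\Gamma$. It is transitive on the generic choices of $(\sigma,f,g,h)$: permute the blocks to match $\sigma$, and then match the injective maps block by block.

Hence the system is a single orbit of $\Gamma\times\Gamma'$, and a generic sample is uniform in it. The orbit has size $2^{s^{O(1)}}$ and can be listed from the generators. At a cost of $\eta$ in the probabilities, we may analyze (5) without conditioning on genericity.

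*Completeness.* Take a perfect strategy $(a_w)$ and a functional $\lambda$ on $Z$ with $\lambda(c)=1$. Give a literal indexed by $f\in L_w$ the value $\lambda(f_1(a_w))$. Equation (5) can fail only if $h_1(a_u)\ne0$. By (a), this has probability at most $2\eta$.

*Soundness.* Suppose that (5) holds with probability at least $\frac12+2\eta$, and write the assignment with values $\pm1$. Fourier expansion gives
$$4\eta\le\mathbb E\sum_{\beta\in L_u^*}\hat A_v(\pi\beta)\hat B_u(\beta)\hat C_u(\beta)\,\mu(\beta),$$
where $(\pi\beta)(f)=\beta(f\circ\pi)$, and $\mu(\beta)$ is the probability over $\sigma$ that $\beta$ vanishes on $\prod_i(Z\otimes N_{\sigma(i)})$. Only terms with $\beta(\mathbf c)=1$ occur.

For such a $\beta$, let $\beta_i\in V_u^*$ be its restriction to $c\otimes V_u$ in block $i$. Let $\beta^\flat$ be the first $\beta_i$ with $\beta_i(1)=1$. Make the same definition for $v$, and note that $(\pi\beta)^\flat=\pi(\beta^\flat)$.

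If $\beta^\flat$ is not short, then $\mu(\beta)\le2\eta$ by (b). These terms contribute at most $2\eta$ in total. By the Cauchy–Schwarz inequality,
$$\mathbb E\sum_{\beta^\flat\text{ short}}\hat A_v(\pi\beta)^2\hat B_u(\beta)^2\ge4\eta^2 .$$

Let each prover sample a character according to $\hat B_u^2$ or $\hat A_v^2$, apply $\flat$, and return a random point of the support if the result is short. If $\beta^\flat$ is short, its support $Y$ has odd size. Then $\pi(\beta^\flat)$ is short, and its support is a nonempty subset of $\pi(Y)$. The provers therefore win with probability at least $4\eta^2/\kappa>\delta$, so $H$ is 3-colorable. $\square$

## 4 Unique games with few orbits

**Theorem 4.1** *For all $\epsilon,\delta>0$ there is a quasi-polynomial algorithm that maps a graph $H$ to a unique game $\mathcal U$ and a group of automorphisms of $\mathcal U$. The size of the label sets and the number of vertex orbits are bounded in terms of $\epsilon$ and $\delta$. If $H$ is 3-colorable then $\mathrm{val}(\mathcal U)\ge1-\epsilon$, and otherwise $\mathrm{val}(\mathcal U)\le\delta$.*

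We apply the reduction of [OAI26a], which builds on [KMS17, DKKMS18, KMS23], to the systems of Theorem 3.1. Its key is a noise distribution that rarely changes a certain nonlinear map, but is detected by all linear maps of high rank.

Let $\mathbb F$ be a field of order $q=2^d$, and let $B=\mathbb F^3$. A *line* is a one-dimensional $\mathbb F$-subspace of $B$. All other linear spaces and maps are over $\mathbb F_2$ unless stated otherwise. Call a subspace $S\le B$ of dimension $j$ *generic* if its nonzero elements lie on distinct lines and, for every linear $g:S\to B$, at most $3j$ nonzero $z\in S$ satisfy
$$g(z)\cdot z=\sqrt{z_1z_2z_3}.\tag{6}$$

**Lemma 4.2** *For fixed $j$, a random subspace of dimension $j$ is generic with probability tending to $1$ as $q\to\infty$.*

**Proof.** Take spanning vectors $(X_i^2,Y_i^2,Z_i^2)$, for $i\le j$, with $X_i,Y_i,Z_i$ uniform in $\mathbb F$. For $e\in\mathbb F_2^j$ write $X_e=\sum e_iX_i$, and similarly $Y_e,Z_e$. For distinct nonzero $e,e'$ the polynomial $X_eY_{e'}+X_{e'}Y_e$ is nonzero. The first condition thus follows from the Schwartz–Zippel lemma.

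Fix a set $T$ of $3j+1$ nonzero vectors $e$. On $T$, equation (6) is a linear system in $3j$ unknowns:
$$\sum_ie_i\,(g_{i1}X_e^2+g_{i2}Y_e^2+g_{i3}Z_e^2)=X_eY_eZ_e .$$
Suppose that it is solvable over the function field $\mathbb F_2(X,Y,Z)$. Work over the subfield generated by the squares of the indeterminates. Let $W$ be the span of the columns, and let $W_i$ be the span of the nonconstant monomials in $e$ of degree at most $i$, as functions on $T$. Clearly $W\subseteq W_2$.

The squarefree monomials in $X,Y,Z$ form a basis of the function field over this subfield. Comparing the coefficients of $X_aY_bZ_c$ gives $W_3\subseteq W$. Hence $W=W_2=W_3=W_4=\cdots$ contains all functions on $T$, which contradicts $\dim W\le3j$.

So the augmented matrix has a nonzero minor of order greater than the rank of the coefficient matrix. With probability tending to $1$ this minor remains nonzero after the substitution, which cannot increase that rank. A union bound over $T$ completes the proof. $\square$

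**Lemma 4.3** ([OAI26a]) *For every $0<p<1$ there is $r$ for which there exist finite spaces $K\le V$ with $\dim K$ arbitrarily large, a map $C:V\to K$ and a rational distribution $\nu$ on $V$, such that:*

*(i) $C(x+h)=C(x)+h$ for all $x\in V$ and $h\in K$;*

*(ii) $\Pr[C(x+a)\ne C(x)]\le p$, for uniform $x$ and $a\sim\nu$;*

*(iii) $\Pr_{a\sim\nu}[Sa\ne0]\ge1/4$ for every linear map $S$ on $V$ whose restriction to $K$ has rank at least $r$.*

**Proof.** Let $Q(x)=(x_2x_3,x_1x_3,x_1x_2)$, so that $Q(x+a)=Q(x)+Q(a)+x\times a$. There are $1/\theta$ lines, where $\theta=1/(q^2+q+1)$. For a line $A$ put
$$U_A=\{(a,Q(a)+w):a\in A,\ w\in A^\perp\}.$$
These are subspaces of size $|B|$, and together they span $B^2$. Let $\mathcal J$ be the set of all isomorphisms $J:B\to U_A$, for all lines $A$.

We construct spaces $R_n\le V_n$, linear surjections $\lambda_n:R_n\to B$, and maps $C_n:V_n\to B$ with $C_n(u+h)=C_n(u)+\lambda_nh$ for $h\in R_n$. Start with $V_0=R_0=B$ and identity maps, and let $\nu_0$ be uniform on $B\setminus\{0\}$. Put $V_{n+1}=V_n^{\mathcal J}$ and
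$$C_{n+1}(u)=y+Q(x),\qquad\text{where }(x,y)=\sum_JJ(C_n(u_J)).$$
The map $\Lambda(h)=\sum_JJ\lambda_nh_J$ sends $R_n^{\mathcal J}$ onto $B^2$. Let $R_{n+1}=\Lambda^{-1}(0\times B)$, and let $\lambda_{n+1}$ be the second component of $\Lambda$. The noise $\nu_{n+1}$ places a sample of $\nu_n$ in a uniformly chosen coordinate $J$.

Let $u$ be uniform, and suppose that the noise changes $C_n(u_J)$. Then $(x,y)$ changes by a uniform nonzero element $(a,Q(a)+w)$ of $U_A$, where $A$ is uniform. The other coordinates make $x$ uniform and independent of this change. The output changes by $w+x\times a$. This is nonzero if $a=0$, and it is zero with probability $q^{-2}$ if $a\ne0$. As $\Pr[a\ne0]=q^2\theta$, the change is erased with probability $\theta$. Hence $C_n$ changes with probability $(1-\theta)^n$.

Take $L=\ln(1/p)$ and $n=\lceil L/\theta\rceil$. Passing to $V=V_n/\ker\lambda_n$ and $K=R_n/\ker\lambda_n\cong B$ gives (i) and (ii).

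For (iii), say that a functional on $V_i$ has *type* $z\in B$ if it equals $\mathrm{tr}(z\cdot\lambda_ih)$ for $h\in R_i$. We are given a space of functionals on $V_n$ whose types form a space of dimension at least $r$, and we may assume equality. We follow these functionals down the random coordinates chosen by the noise. Before each step we pass to a subspace containing exactly one functional of each type.

A functional of type $z$ on $V_{i+1}$ vanishes on $\ker\Lambda$. On $R_i^{\mathcal J}$ it therefore equals $\psi_z\circ\Lambda$, where $\psi_z(x,y)=\mathrm{tr}(g(z)\cdot x+z\cdot y)$ and $g$ is linear. Its type in coordinate $J$ corresponds to $\psi_z\circ J$. Given $A$, the new space of types is thus uniform among the subspaces of its dimension.

The dimension drops only if $\psi_z$ vanishes on $U_A$ for some $z\ne0$. Vanishing on $0\times A^\perp$ forces $z\in A$. Taking $a=tz$ then gives $\mathrm{tr}(t\,g(z)\cdot z+t^2z_1z_2z_3)=0$ for all $t\in\mathbb F$, which is (6). So a drop always has probability at most $2^r\theta$. For a generic space of dimension $j$ it has probability at most $3j\theta$, and the dimension drops by at most one.

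Give dimension $j$ the potential $H_j=1+\frac12+\dots+\frac1j$, with $H_0=0$, and choose $r$ with $H_r\ge8L+2$. For large $q$, the expected loss in the first step is at most $2^r\theta H_r\le1$. By Lemma 4.2, the expected loss in each later step is at most $3\theta+o(1)2^r\theta H_r\le4\theta$. The total is at most $4L+1\le H_r/2$. Hence a nonzero functional reaches $V_0$ with probability at least $1/2$, and it then detects $\nu_0$ with probability at least $1/2$. $\square$

**Proof of Theorem 4.1.** It suffices to construct, for every $p>0$, a two-prover game with bijective constraints, bounded label sets and boundedly many orbits, whose value is at least $1-2p$ or at most $7/8$ in the two cases. Indeed, by Theorem 2.2, a number of repetitions depending only on $\delta$ reduces $7/8$ to $\delta$, and we choose $p$ afterwards. The product group still has boundedly many orbits. Taking disjoint vertex sets for the two provers and orienting the constraints at random gives $\mathcal U$.

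Take $r$ from Lemma 4.3, and take $\sigma,t$ from Theorem 2.4 for $\kappa=2^{-r-1}$. Choose $K$ large enough for that theorem, and with $\dim K\ge t+\log_2(2/\sigma)$. Let $k$ be a large constant. Apply Theorem 3.1 with error at most $\min(p/k,1/4)$.

*The game.* Let $O$ be a $k$-tuple whose entries are equations, variables or blanks. Let $\mathcal A(O)$ be the product of their affine spaces of satisfying assignments, which have dimensions $2$, $1$ and $0$. Let $E_O$ be the space of affine functions $\mathcal A(O)\to\mathbb F_2$. A *table* is an affine map $P:\mathcal A(O)\to V$, that is, an element of $V\otimes E_O$.

We *reduce* a table by blanking every entry on which it does not depend, and by replacing an equation with one of its variables whenever the table depends on it only through that variable. The result is unique, and we identify tables with the same reduction.

The vertices are the classes $P+K$, and the labels of a class are its members. Equivalently, a labeling is a map $F$ from tables to $K$ with $F(P+h)=F(P)+h$. The test chooses a uniform $k$-tuple $U$ of equations, uniform $P\in V\otimes E_U$ and $\ell\in E_U$, and $a\sim\nu$. It checks that
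$$F(P)=F(P+a\otimes\ell).$$

The $k$-th power of the group of Theorem 3.1 preserves this game. An entry of $O$ lies in one of at most five orbits, so there are at most $5^k|V|^{2k+1}$ vertex orbits.

*Completeness.* Given a good assignment $z$, put $F(P)=C(P(z))$ for each reduced table whose equations $z$ satisfies, and label the other classes arbitrarily. The test fails with probability at most $2p$.

*Soundness.* For fixed $U$, the characters of $V\otimes E_U$ are indexed by linear maps $S:V\to E_U^*$. The test has eigenvalue $\Pr_\nu[Sa=0]\ge0$ on $S$. By positive semidefiniteness, two different labelings do no better than the best single one. Suppose then that $F$ passes with probability at least $7/8$, although $H$ is not 3-colorable.

The indicators of the level sets of $F$ have total Fourier weight $1$. By Lemma 4.3(iii), on average at least half of it lies on maps with $\mathrm{rank}(S|_K)<r$. If instead $a$ is uniform in $K$, the eigenvalue is $2^{-\mathrm{rank}(S|_K)}$. So $F$ passes this modified test with probability at least $2^{-r}=2\kappa$.

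Consider pairs $(K_0,\chi)$, where $K_0\le K$ has codimension at most $t$ and $\chi$ is a character of $K$ that is nontrivial on $K_0$. Say that the pair *marks* $(U,P)$ if $\chi\circ F$ has a Fourier coefficient of modulus at least $\sigma|K|^{-t}/2$ on the coset $P+K_0\otimes E_U$. We claim that $(U,P)$ is marked by some pair with probability at least $\kappa/2$.

Otherwise, with probability more than $\kappa$, the modified test passes and both tables are unmarked. Then for some $U$, some coset of $K\otimes E_U$ and some $y\in K$, the set $Y$ of unmarked tables in this coset with $F=y$ satisfies the hypothesis of Theorem 2.4. So $Y$ has density at least $\sigma$ in a slice. This slice has index at most $|K|^t$ in a coset of some $K_0\otimes E_U$.

Expand $1_{F=y}=\mathbb E_\chi\,\chi(y)\chi(F)$. The characters that are trivial on $K_0$ contribute at most $\sigma/2$. Hence some other $\chi\circ F$ has mean of modulus at least $\sigma/2$ on the slice. This mean is a signed sum of at most $|K|^t$ Fourier coefficients on the coset. The coset is therefore marked, although it meets $Y$. This contradiction proves the claim.

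The number of pairs does not depend on $k$. So there are a fixed pair and a constant $\gamma>0$, independent of $k$, such that $g=\chi\circ F$ satisfies
$$\mathbb E\,g(P)g(P+N)g(P+N')g(P+N+N')\ge\gamma\tag{7}$$
for uniform $N,N'\in K_0\otimes E_U$. Indeed, on each coset the expectation is the sum of the fourth powers of the Fourier coefficients.

Obtain $O$ from $U$ by replacing each equation, independently with probability $\beta=k^{-2/3}$, by a random one of its variables. Sample $P$ and $N$ uniformly from $V\otimes E_O$ and $K_0\otimes E_O$ instead. Given $U$, their constant terms remain uniform, and their linear parts in different coordinates are independent. In each coordinate these linear parts have a distribution $(1-\beta)\cdot\text{uniform}+\beta\mu$ on a set of size at most $|V|^4$.

The $\chi^2$-divergence from the original distribution is thus at most $(1+\beta^2|V|^4)^k-1$, which tends to $0$. For large $k$, (7) remains true with $\gamma/2$ in place of $\gamma$.

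Now give $U$ to one prover and $O$ to another, and give both the map $\bar P=P\bmod K_0$. Using a fixed linear section $V/K_0\to V$, they lift $\bar P$ to the same table $P_0$. Let $g_U$ and $g_O$ be the function $g(P_0+\cdot)$ on $K_0\otimes E_U$ and on $K_0\otimes E_O$. The second prover knows $g_O$, because tables with the same reduction are identified. The modified expectation (7) equals
$$\mathbb E\sum_\Psi\hat g_U(\Psi)^2\,\hat g_O(\Psi|_{K_0\otimes E_O})^2 .$$

Fix $h\in K_0$ with $\chi(h)=-1$. Adding the constant $h$ changes the sign of $g$, so every character with a nonzero coefficient satisfies $\Psi(h\otimes1)=1$. The functional $\ell\mapsto\Psi(h\otimes\ell)$ is then evaluation at a point of $\mathcal A(U)$, or of $\mathcal A(O)$. By sampling characters according to their squared coefficients, the provers produce consistent assignments with probability at least $\gamma/2$.

To see that this is impossible, generate $\bar P$ as a sum of independent uniform affine maps, one for each coordinate of $O$. Call a coordinate *clean* if it holds a variable and its map is zero. This has probability at least $\beta|V|^{-2}$, and reveals nothing about the equation or the chosen variable.

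Condition on the set of clean coordinates and on all data in the others. On the clean coordinates, the provers then play a parallel repetition of the game that compares an assignment to an equation with an assignment to one of its variables. The value of that game is at most $11/12$, since at most $3/4$ of the equations can be satisfied. By Theorem 2.2, they succeed with probability at most $(1-c\beta|V|^{-2})^k$ for an absolute constant $c>0$. For large $k$ this is less than $\gamma/2$, a contradiction. $\square$

## 5 Worst case instances for the MAX CUT problem

**Theorem 5.1** *Let $\frac12<A<1$ be rational and let $\epsilon>0$. There is a quasi-polynomial algorithm that maps a graph $H$ to a list of boundedly many simple graphs, each with a vertex-transitive group of automorphisms, such that:*

*(i) if $H$ is 3-colorable, every graph $G$ in the list has $\mathrm{mc}(G)\ge A-\epsilon$;*

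*(ii) otherwise, some graph $G$ in the list has $\mathrm{mc}(G)\le h(A)+\epsilon$.*

*Consequently, unless $\mathrm{NP}\subseteq\mathrm{QP}$, no quasi-polynomial algorithm approximates MAX CUT on vertex-transitive graphs within a constant ratio larger than $\alpha$.*

We merge the orbits by passing to long tuples, in which each orbit occurs a nearly fixed number of times. For a unique game $\mathcal U$, let $\mathcal U^{\vee R}$ have the $R$-tuples of vertices as its vertices. A label of $(w_1,\dots,w_R)$ is a pair $(i,a)$ with $a\in\Sigma_{w_i}$. A constraint consists of $R$ independent constraints of $\mathcal U$, and maps $(i,a)$ to $(i,\pi_ia)$.

This operation can increase the value, as a labeling may always select a coordinate that lies in a small satisfiable part of the game. We use the symmetry to remove all such parts at once. For a set $B$ of vertices, let $\mathcal U[B]$ be the game conditioned on both endpoints lying in $B$. Call $B$ *large* if this event has probability at least $1/2$.

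**Lemma 5.2** *Let $\Gamma$ be a group of automorphisms of $\mathcal U$, and suppose that $\mathrm{val}(\mathcal U)\le\delta$. Then some large union $B$ of orbits satisfies $\mathrm{val}_2(\mathcal U[B]^{\vee R})\le12\sqrt\delta$ for every $R$.*

**Proof.** Put $\tau=12\sqrt\delta$. Suppose that a large union $B$ of orbits violates the conclusion for some $R$. Consider only the constraints $e=(w,w',\pi)$ inside $B$, with their original weights $\omega(e)$. The *volume* of a set is the weight of the constraints whose first endpoint is in it. For a partial labeling, vol denotes the volume of its domain and sat denotes the weight that it satisfies.

Take two labelings of $\mathcal U[B]^{\vee R}$ with value more than $\tau$. Fix an index $i$ and the constraints in all other coordinates. The labels of the form $(i,a)$ define two partial labelings $L,L'$ of $B$. Summing over $i$ and averaging over the other coordinates, we find a choice for which $(L,L')$ satisfies weight more than $\tau(\mathrm{vol}\,L+\mathrm{vol}\,L')/2$. Let every vertex follow $L$ or $L'$ independently at random. For some outcome we obtain a partial labeling $\Lambda$ with $\mathrm{sat}\,\Lambda>\frac\tau4\mathrm{vol}\,\Lambda$.

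For uniform $g\in\Gamma$, let $f(w)$ be the probability that $g\Lambda$ labels $w$, and let $s(e)$ be the probability that it satisfies $e$. Then $f$ is constant on orbits, and $s(e)\le\min(f(w),f(w'))$.

Take an infinite sequence of independent translates of $\Lambda$, and give each vertex the first label that it receives. This satisfies $e$ with probability at least $s(e)/(f(w)+f(w'))$, where $0/0=0$. Let $B_x=\{w\in B:f(w)>x\}$, and let $W_x$ be the expected weight satisfied inside $B_x$. By the Cauchy–Schwarz inequality,
$$\int_0^1W_x\,dx\ \ge\ \sum_e\frac{\omega(e)s(e)^2}{f(w)+f(w')}\ \ge\ \frac{(\mathrm{sat}\,\Lambda)^2}{2\,\mathrm{vol}\,\Lambda}\ >\ \frac{\tau^2}{32}\int_0^1\mathrm{vol}(B_x)\,dx .$$
Thus some nonempty union of orbits $B_x$ has a labeling that satisfies weight more than $\frac{\tau^2}{32}\mathrm{vol}(B_x)$ inside it. Deleting $B_x$ from $B$ loses weight at most $2\,\mathrm{vol}(B_x)$.

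Start with the set of all vertices, and repeat this deletion as long as $B$ is large and violates the conclusion. If $B$ ever ceased to be large, the labelings of the deleted sets would together satisfy weight more than $\tau^2/128>\delta$. So the process stops at a set as required. $\square$

To remove weights we use an invariant version of the expander composition of [ASZ01].

**Lemma 5.3** *Given a loopless weighted graph $Y$ with a vertex-transitive group, and a fixed $\gamma>0$, one can construct in polynomial time a simple graph $G$ with a vertex-transitive group such that $|\mathrm{mc}(G)-\mathrm{mc}(Y)|=O(\gamma)$.*

**Proof.** Let $Y$ have $n$ vertices and weights $\omega(u,v)$. Take a field $\mathbb F$ of characteristic two and order $q\ge n^4/\gamma^2$. Let $S_{uv}$ consist of its first $\lfloor q\,\omega(u,v)\rfloor$ elements in a fixed order. On $V(Y)\times\mathbb F^2$, join $(u,a,b)$ to $(v,a',b')$ if $(a+a')(b+b')\in S_{uv}$. The given group and the translations of $\mathbb F^2$ together act transitively.

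For $t\ne0$, every Fourier coefficient of $(-1)^{\mathrm{tr}(tab)}$ has modulus $1/q$. The Fourier coefficients of $1_{S_{uv}}$ have absolute sum at most $\sqrt q$. Hence the normalized adjacency operator between two fibers differs from $\omega(u,v)$ times the averaging operator by at most $2/\sqrt q$ in norm.

Summing over pairs of fibers, the relative size of a cut of $G$ is within $O(\gamma)$ of the multilinear cut function of $Y$, evaluated at the averages of the cut over the fibers. This function attains its maximum on $[-1,1]^n$ at a vertex of the cube. $\square$

**Proof of Theorem 5.1.** Let $\rho=1-2A$, and let $\gamma$ be a small rational number, chosen in terms of $\epsilon$. Take $\tau$ from Theorem 2.1. Apply Theorem 4.1 with completeness $1-\gamma$ and soundness $(\tau/12)^2$, obtaining $\mathcal U$ and $\Gamma$. We output one graph for each large union $B$ of orbits.

Let $X=X_\rho(\mathcal U[B])$. The group $\Gamma$ has a bounded number $T$ of orbits on its vertices. Let $p_j$ be the probability that an endpoint of a random edge lies in the $j$-th orbit. By the definitions,
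$$X_\rho(\mathcal U[B]^{\vee R})=X^{\otimes R},$$
where an edge of $X^{\otimes R}$ consists of $R$ independent edges of $X$.

Put $n_j=\lceil(p_j+\gamma/T)R\rceil$ and $R'=\sum n_j$. An edge of $X^{\otimes R}$ is *bad* if it is a loop, or if one of its endpoints has more than $n_j$ entries in the $j$-th orbit for some $j$. Loops have probability at most $A^R$. So for a large constant $R$, bad edges have probability at most $\gamma$, and $R'\le(1+2\gamma)R$.

The vertices of the weighted graph $Y$ are the $R'$-tuples with exactly $n_j$ entries in the $j$-th orbit, for every $j$. An edge is sampled in three steps.

1. Sample an edge of $X^{\otimes R}$, conditioned on not being bad.
2. Extend its two endpoints, independently and uniformly, to vertices of $Y$.
3. Apply the same uniform permutation of the $R'$ positions to both.

The graph $Y$ has no loops. The group $\Gamma^{R'}\rtimes S_{R'}$ preserves its weights and is transitive on its vertices. We output the graph obtained from $Y$ by Lemma 5.3.

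If $H$ is 3-colorable, then $\mathrm{val}(\mathcal U[B])\ge1-2\gamma$ for every large $B$, so $X$ has a cut of weight at least $A-4\gamma$. Cut $Y$ by applying this cut to the first entry. With probability at least $1-2\gamma$ this entry comes from step 1. Hence $\mathrm{mc}(Y)\ge A-O(\gamma)$.

Otherwise, let $B$ be given by Lemma 5.2. By Theorem 2.1, $\mathrm{mc}(X^{\otimes R})\le h(A)+\gamma$. Fix a cut of $Y$ and the permutation in step 3. Extend every $R$-tuple that can be extended, independently at random, and place it on the side of its permuted extension. Place the remaining tuples arbitrarily. This random cut of $X^{\otimes R}$ separates every edge that is not bad with exactly the probability with which the resulting edge of $Y$ is separated. Hence $\mathrm{mc}(Y)\le(h(A)+\gamma)/(1-\gamma)$.

This proves (i) and (ii). Finally, suppose that an algorithm has ratio $\alpha'>\alpha$. Choose $A$ near $t_0$ and $\epsilon$ so small that $\alpha'(A-\epsilon)>h(A)+\epsilon$. Running the algorithm on all graphs in the list then decides 3-colorability. $\square$

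## 6 Cayley graphs

The relabelings in Lemma 3.4 can generate very large groups. We show that large groups cannot be avoided.

**Theorem 6.1** *Let $c>s$ be constants. Suppose that there is a reduction as in Theorem 5.1, with $c$ and $s$ in place of $A-\epsilon$ and $h(A)+\epsilon$, whose groups have order quasi-polynomial in the size of $H$. Then $\mathrm{NP}\subseteq\mathrm{QP}$. In particular, this holds if the reduction outputs Cayley graphs together with their groups.*

**Proof.** Let $\Gamma$ act transitively on $G$, fix a vertex $v$, and let $S=\{g\in\Gamma:gv\sim v\}$. The Cayley graph of $(\Gamma,S)$ is obtained from $G$ by replacing each vertex with the same number of twins, so it has the same value of mc. Its normalized adjacency matrix is the average of the right translations $R_g$, for $g\in S$.

Fix a rational $0<\epsilon<c-s$. As in the Alon–Roichman theorem [AR94], the matrix Hoeffding inequality [Tro12] gives $g_1,\dots,g_d\in S$, with $d=O(\epsilon^{-2}\log|\Gamma|)$, for which $\frac1{2d}\sum(R_{g_i}+R_{g_i}^{-1})$ is within $\epsilon$ of this matrix in operator norm. We find them by exhaustive search, and call $(\Gamma,g_1,\dots,g_d)$ a *sketch* of $G$. Graphs with isomorphic sketches have values of mc that differ by at most $\epsilon$.

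There are $N^{O(\log^2N)}$ groups of order $N$ [MN87], so there are quasi-polynomially many sketches up to isomorphism. Isomorphism can be tested in quasi-polynomial time, by trying all images of a generating set of logarithmic size.

Compose the reduction with one from SAT to 3-colorability. Call two formulas equivalent if their lists of sketches are isomorphic term by term. Equivalent formulas are both satisfiable or both unsatisfiable.

We finish with the argument of Berman [Ber78]. Starting from a formula, substitute both values for one variable at a time, and after each step keep only one formula from each equivalence class. The collection always has quasi-polynomial size, and it contains a satisfiable formula exactly when the original formula is satisfiable. $\square$

## 7 Concluding remarks

Assuming $\mathrm{NP}\not\subseteq\mathrm{QP}$, the Goemans–Williamson ratio cannot be improved even on graphs in which all vertices are equivalent. It would be interesting to obtain this under the weaker assumption $\mathrm P\ne\mathrm{NP}$. Sections 4 and 5 increase the size only polynomially, so a polynomial version of Theorem 3.1 would suffice.

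Hamming graphs are also edge-transitive. We do not know whether Theorem 5.1 holds for edge-transitive graphs, or for vertex-transitive graphs of bounded degree.

Finally, a table of optimal cuts for all sketches gives circuits of quasi-polynomial size that approximate MAX CUT within any fixed ratio below $1$ on Cayley graphs given with their groups. Is there a uniform algorithm that does the same?
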